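# How Much RoPE Can Be Kept? The Exact Worst-Case Rate for Training-Free Context Extension in Wide Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained RoPE model can be adapted to a longer context by changing the frequency and gain of each rotary plane. A plane that keeps its frequency keeps its positional response, but it may reverse token preferences that held throughout the training window. We determine **the exact exponential rate of this tradeoff, optimized over all such edits**.

We study one head with $h$ planes and base $B$, and put $N=h/\ln B$. Queries and keys are fixed. We take the worst case over scores that are bounded on the training window and have coefficient norm at most $e^{qN}$. The frequency grid must reach from a nearly static plane to well above the transition described below. We let $N$ and the extension factor tend to infinity, with $q$ fixed and $\ln h=o(N)$.

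Suppose the planes that complete at least $xN/\pi$ rotations in training are left untouched. Then the best edit of the other planes amplifies scores by $\exp((I_q(x)+o(1))N)$, for an explicit function $I_q$ built from elliptic integrals. For $x\ge2$, the largest gain on that band that avoids semantic reversal is $\exp(-(I_q(x)+o(1))N)$. The cost vanishes beyond a sharp edge, which always exceeds $N$ rotations and grows like $(2/\pi)N\sqrt q$ for large $q$.

## 1 Introduction

Rotary position embedding (RoPE; Su et al., 2024) is often modified after training. Position interpolation slows every rotary plane by the extension factor (Chen et al., 2023). YaRN and LongRoPE slow different planes by different amounts (Peng et al., 2024; Ding et al., 2024). Wu, Du and Peng (2026) rescale or freeze a band of fast planes, guided by two competing failures. In *semantic reversal*, distance alone changes which key a query prefers. In *positional insensitivity*, adjacent positions receive almost the same score.

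Wu, Du and Peng prove that an unedited score margin eventually suffers one of these failures, under a Gaussian calibration hypothesis. Their interventions raise a further question that their theorem does not address. **If every frequency and gain may be changed, how much positional response can be kept without creating semantic reversals?**

The obstacle is cancellation. Neighboring RoPE frequencies are close, so large coefficients can cancel throughout the training window, and an edit can expose them. Chen et al. (2023) illustrated this effect for plain extrapolation. To answer the question, we need to know how much cancellation each plane can hide and whether editing the other planes can keep it hidden.

We settle both points, to exponential order, for a single wide head in the worst case over a coefficient budget $Q=e^{qN}$. Here $N=h/\ln B$ is large, and the frequency grid satisfies the coverage conditions (A) of §3.1. One function $I_q$ governs all the results.

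- **What training can hide.** The largest coefficient that a bounded score can place on a plane with $xN/\pi$ rotations is $e^{(I_q(x)+o(1))N}$ (Proposition 1).
- **What no edit can avoid.** At large extension factors, keeping a band exposes coefficients of this size at a constant fraction of positions. This holds whatever is done to the remaining planes (Theorem 2).
- **What is optimal.** If also $\ln h=o(N)$, interpolating below a hard cutoff attains the least amplification. For $x\ge2$, an averaging edit attains the largest reversal-free gain (Theorem 1).

The proofs use no Gaussian approximation, no distribution on activations, and no arithmetic condition on the base.

## 2 Training-Free Edits and Their Two Costs

### 2.1 Background

**Scores as exponential sums.** A head with $h$ planes and base $B>1$ has frequencies $\omega_n=B^{-n/h}$ for $0\le n<h$. For a fixed query and key, the score at relative distance $t$ is
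$$S_z(t)=\operatorname{Re}\sum_{n=0}^{h-1}z_ne^{i\omega_nt}.$$
The margin between two keys has the same form, and every $z\in\mathbb C^h$ occurs (Wu, Du and Peng, 2026).

**The frequency scale.** Let $L$ be the training length, and put
$$N=\frac h{\ln B},\qquad x_n=\frac{L\omega_n}{2N}.$$
Then $\omega_n=e^{-n/N}$, so $N$ counts the planes per factor $e$ in frequency. Plane $n$ completes $x_nN/\pi$ rotations in training. We write $H(x)=\{n:x_n\ge x\}$ for the band above $x$.

### 2.2 Formal Definitions

**Trained scores.** Fix a coefficient budget $Q=e^{qN}$ with $q>0$, and define
$$\|z\|_Q=\max\Big\{\sup_{0\le t\le L}|S_z(t)|,\ \ \|z\|_1/Q\Big\}.$$
We call $z$ a *stable margin* if $1\le S_z(t)\le3$ on $[0,L]$ and $\|z\|_1\le Q$. The training window includes fractional distances, because interpolation evaluates scores there.

**Edits.** An *edit* assigns to each plane a gain $\alpha_n\in\mathbb C$ and a frequency $\nu_n\in\mathbb R$, independently of $z$. On a window of integer length $M=sL$ with $s\ge1$, it produces
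$$\widetilde S_z(m)=\operatorname{Re}\sum_n\alpha_nz_ne^{i\nu_nm},\qquad m=0,\dots,M-1.$$
This class contains all the modifications named in §1.

**Semantic cost.** The amplification of an edit and the reversal probability of a margin are
$$\operatorname{Amp}=\sup_{\|z\|_Q\le1}\ \max_m|\widetilde S_z(m)|,\qquad p_{\rm rev}(z)=\frac1M\#\{m:\widetilde S_z(m)<0\}.$$
An edit is *reversal-free* if $p_{\rm rev}(z)=0$ for every stable margin.

**Positional cost.** Plane $n$ contributes a term of amplitude $|\alpha_nz_n||e^{i\nu_n}-1|$ to the adjacent difference $\widetilde S_z(m+1)-\widetilde S_z(m)$. Interpolation retains about $1/s$ of the original amplitude. A plane with $\nu_n=\omega_n$ retains exactly the fraction $|\alpha_n|$.

We measure the tradeoff in two ways.

- $\operatorname{Amp}^*(x)$ is the infimum of $\operatorname{Amp}$ over edits with $(\alpha_n,\nu_n)=(1,\omega_n)$ on $H(x)$.
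- $\alpha^*(x)$ is the supremum of $\alpha\ge0$ over reversal-free edits with $(\alpha_n,\nu_n)=(\alpha,\omega_n)$ on $H(x)$ and $|\alpha_n|\le1$ for all $n$.

## 3 A Theory of Training-Free Extension: The Price of Keeping a Band

### 3.1 How Much the Training Window Can Hide

Let $\mathbf K=\mathbf K(\kappa)$ and $\mathbf E=\mathbf E(\kappa)$ be the complete elliptic integrals of the first and second kind, with modulus $\kappa$. Given $q>0$, choose the unique $\kappa\in(0,1)$ with
$$q=\mathbf K\big[(2-\kappa^2)\mathbf K-2\mathbf E\big],\tag{1}$$
and set
$$r=2\mathbf K,\qquad a=r\sqrt{1-\kappa^2},\qquad b^2=4\mathbf K\mathbf E.$$
The **cost function** $I=I_q$ is
$$I(x)=\begin{cases}q,&0\le x\le a,\\[2pt] \displaystyle\int_x^r\frac{(t^2-b^2)\ln(t/x)}{\sqrt{(t^2-a^2)(r^2-t^2)}}\,dt,&a<x<r,\\[8pt] 0,&x\ge r.\end{cases}\tag{2}$$
Lemma A.1 shows that $I$ is Lipschitz and decreases strictly from $q$ to $0$ on $[a,r]$.

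Throughout, $q$ is fixed and the grid satisfies
$$L\omega_{h-1}\le2\qquad\text{and}\qquad L\ge4rN.\tag{A}$$
Thus the slowest plane turns by at most two radians in training, and the fastest has $x_0\ge2r$.

**Proposition 1 (Hidden coefficients).** *Fix $\delta>0$ and $0<\varepsilon<1/2$. There are $C$ and $N_0$, depending only on $q,\delta,\varepsilon$, such that the following hold under (A) whenever $N\ge N_0$.*

*(a) Every $z$ satisfies*
$$\sum_{n\in H(\delta)}|z_n|^2\,e^{-2NI((1-\varepsilon)x_n)}\le C\|z\|_Q^2.$$

*(b) For every plane $n$, some $z$ with $\|z\|_Q\le1$ has $|z_n|\ge e^{N(I(x_n)-\varepsilon)}$.*

All proofs are in Appendices A and B.

**Three phases.** Below the inner edge $a$, bounded training scores do not improve on the trivial bound $|z_n|\le Q$, to exponential order. Between $a$ and $r$ they give partial control. For a band starting strictly above the outer edge $r$, they bound the whole $\ell^2$ norm of the band by a constant.

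### 3.2 The Exact Tradeoff

The same function gives the optimal cost of editing.

**Theorem 1 (Exact rate of the semantic–positional tradeoff).** *Fix $q>0$ and $x>0$. Consider any sequence of parameters $(h,B,L,M)$ satisfying (A), with $H(x)$ nonempty, $N\to\infty$, $s\to\infty$ and $\ln h=o(N)$. Then*
$$\frac1N\ln\operatorname{Amp}^*(x)\to I(x).$$
*If $x\ge2$, then also*
$$\frac1N\ln\alpha^*(x)\to-I(x).$$
*For $x>r$ there are constants $c,C>0$, depending only on $q$ and $x$, such that $\operatorname{Amp}^*(x)\le C\sqrt h$ and $\alpha^*(x)\ge c/\sqrt h$. These two bounds need only (A) and large $N$, and they hold for every $s\ge1$.*

The impossibility half has a stronger finite form. The retained planes need not form a band, and they may be partly slowed.

**Theorem 2 (No edit avoids the cost).** *Fix $\delta,\varepsilon>0$. There are $c,s_0,N_0>0$, depending only on $q,\delta,\varepsilon$, with the following property. Assume (A) and $N\ge N_0$. Let $0<x\le r$, $\alpha>0$ and $s_0/s\le\lambda\le1$. Suppose an edit has a set $W$ of at least $\delta N$ planes such that, for all distinct $n,n'\in W$,*
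$$x_n\le x,\qquad|\alpha_n|\ge\alpha,\qquad|\nu_n|\le\lambda\omega_n,\qquad|\nu_n-\nu_{n'}|\ge\delta\lambda/L.$$
*Then some $z$ with $\|z\|_Q\le1$ satisfies*
$$\widetilde S_z(m)\le-\alpha\,e^{N(I(x)-\varepsilon)}$$
*at no fewer than $cM$ positions. If $\alpha e^{N(I(x)-\varepsilon)}>10|\alpha_{h-1}|$, then some stable margin has $p_{\rm rev}\ge c$.*

Planes with $x_n\ge\delta$ that keep their frequencies meet the last two conditions with $\lambda=1$.

**Why the other planes cannot help.** The first conclusion places no restriction on the planes outside $W$. An edit might, for example, retune them to cancel the retained ones. The proof shows that it cannot do this everywhere. Some short interval contains many retained frequencies but only a small share of the frequencies that our construction uses. That share can be removed from the hidden score at negligible exponential cost.

## 4 From the Cost Function to Targeted Mitigation

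### 4.1 Two Edits That Attain the Rates

**Proposition 2 (Optimal edits).** *Fix $x>0$ and $0<\varepsilon<1/2$, and write $H=H(x)$. Under (A), the following hold for large $N$ and every $s\ge1$, with constants depending only on $q,x,\varepsilon$.*

*(a) **Hard cutoff.** Leave $H$ untouched and set $(\alpha_n,\nu_n)=(1,\omega_n/s)$ elsewhere. Then*
$$\operatorname{Amp}\le C\sqrt h\,e^{NI((1-\varepsilon)x)}.$$

*(b) **Average and attenuate.** Let $x\ge2$ and $0\le\mu\le1/(10s)$. For $n\notin H$, set*
$$\nu_n=\mu\omega_n,\qquad\alpha_n=\prod_{j\in H}\frac{1+e^{i\pi\omega_n/\omega_j}}2.$$
*On $H$, keep the frequencies and use any gains with*
$$\sum_{n\in H}|\alpha_n|^2e^{2NI((1-\varepsilon)x_n)}\le c.$$
*Then every stable margin satisfies $\widetilde S_z(m)\ge1/2$ at every position.*

With $\mu=0$, the second edit does not depend on $M$, so one edit is reversal-free at every length.

### 4.2 Where the Edges Lie

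The table gives the two edges in rotations per unit of $N$.

| $\kappa^2$ | $q$ | inner edge $a/\pi$ | outer edge $r/\pi$ |
|---|---|---|---|
| $\to0$ | $\to0$ | 1 | 1 |
| 0.50 | 0.15 | 0.83 | 1.18 |
| 0.80 | 0.79 | 0.64 | 1.44 |
| 0.90 | 1.61 | 0.52 | 1.64 |
| 0.99 | 6.28 | 0.24 | 2.35 |

Since $\mathbf K>\pi/2$, the outer edge always exceeds $N$ rotations. As $q\to\infty$, equation (1) gives $r\sim2\sqrt q$, which is about $(2/\pi)\sqrt{N\ln Q}$ rotations.

**A fixed rotation count does not scale.** A cutoff at $R$ rotations has $x=\pi R/N$, which enters the inner phase as $N$ grows. In the limit of Theorem 1, every edit that leaves the planes above such a cutoff untouched has amplification at least $Q^{1-o(1)}$.

For orientation, $h=64$ and $B=10^4$ give $N\approx6.95$. With $Q\approx250$, the formulas place the edges near 4.5 and 10 rotations. These are evaluations of an asymptotic law and carry no guarantee at this value of $N$.

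## 5 Related Work

**RoPE and context extension.** The edit in Proposition 2(a) is the frequency rule of YaRN (Peng et al., 2024) with its ramp removed. What we add is its optimal rate among all edits that keep the same band. Liu et al. (2024) place the critical dimension at one full rotation, and Shang et al. (2025) find empirically that faster planes also need rescaling. Barbero et al. (2025) stop slow planes from rotating, and Li et al. (2026) clip them softly.

**Theory of RoPE frequencies.** Du et al. (2026) and Wu, Du and Peng (2026) study the failures of unedited scores. The Fourier-frame estimate in the latter paper controls a fast band on its own. Proposition 1 controls it in the presence of the slow planes. Liu (2026) derives bounds on the base. Wu, Liu and Jadbabaie (2026) analyze the range and resolution of a single interpolated frequency. None of these works optimizes over edits.

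**Exponential sums and constrained potentials.** The count of $N$ rotations is where the local frequency spacing equals $2\pi/L$. This is the classical resolution threshold (Ingham, 1936; Landau, 1967; Moitra, 2015), and both edges converge to it as $q\to0$.

Our potential is in the tradition of constrained equilibrium problems (Rakhmanov, 1996; Dragnev and Saff, 1997; Kuijlaars, 2000). Interpolation at the zeros of an entire function is standard (Levin, 1996). The averaging in Proposition 2(b) is the input shaper of Singer and Seering (1990); see also Kozma and Oravecz (2002).

## 6 Conclusion

For a wide RoPE head under (A), one explicit function gives the worst-case size of hidden coefficients. At large extension factors, with $\ln h=o(N)$, it also gives the least amplification caused by keeping a band and, for $x\ge2$, the largest reversal-free gain on that band.

The results concern the scores of one head with fixed queries and keys. They do not show that training produces the extremal scores. We leave open the rate at small extension factors, the subexponential factors, and the reversal-free gain for $x<2$.

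## References

- F. Barbero et al. Round and round we go! What makes rotary positional encodings useful? *ICLR*, 2025.
- S. Chen, S. Wong, L. Chen, Y. Tian. Extending context window of large language models via positional interpolation. arXiv:2306.15595, 2023.
- Y. Ding et al. LongRoPE: Extending LLM context window beyond 2 million tokens. *ICML*, 2024.
- P. Dragnev, E. Saff. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* 72, 1997.
- Y. Du et al. RoPE distinguishes neither positions nor tokens in long contexts, provably. Preprint, 2026.
- A. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41, 1936.
- G. Kozma, F. Oravecz. On the gaps between zeros of trigonometric polynomials. *Real Anal. Exchange* 28, 2002.
- A. Kuijlaars. Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.* 22, 2000.
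- H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 1967.
- B. Levin. *Lectures on Entire Functions*. AMS, 1996.
- H. Li, S. Ren, A. Yuille, F. Wang. CoPE: Clipped RoPE as a scalable free lunch for long context LLMs. arXiv:2602.05258, 2026.
- F. Liu. Rotary positional embeddings as phase modulation. arXiv:2602.10959, 2026.
- X. Liu et al. Scaling laws of RoPE-based extrapolation. *ICLR*, 2024.
- A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.
- B. Peng, J. Quesnelle, H. Fan, E. Shippole. YaRN: Efficient context window extension of large language models. *ICLR*, 2024.
- E. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1996.
- N. Shang et al. LongRoPE2: Near-lossless LLM context window scaling. arXiv:2502.20082, 2025.
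- N. Singer, W. Seering. Preshaping command inputs to reduce system vibration. *J. Dyn. Syst. Meas. Control* 112, 1990.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing* 568, 2024.
- X. Wu, S. Liu, A. Jadbabaie. How data shapes RoPE frequency usage. arXiv:2607.07678, 2026.
- Y. Wu, Y. Du, H. Peng. RoPE at the end of its rope? Theory, diagnosis, and mitigation of long-context failures. arXiv:2609.39929, 2026.

## Appendix A. Formal Theory for the Main Results

Constants $c,C>0$ may change from line to line. They depend only on $q$ and on the fixed parameters of the statement being proved. In particular, they do not depend on $N,h,L$ or $M$.

### A.1 The Potential Behind the Cost Function

The points $x_n$ have density $N/t$ at $t$. We construct a potential whose density is exactly $1/t$ on the interval where $I$ varies.

**Lemma A.1.** *Equation (1) defines an increasing bijection from $(0,1)$ to $(0,\infty)$. The function $I$ is Lipschitz and strictly decreasing on $[a,r]$. There are a Lipschitz function $u:\mathbb C\to\mathbb R$ and a bounded continuous $\sigma>0$ on $(0,\infty)$ such that:*

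1. *$u(t)=-I(|t|)$ for real $t$, and $|\operatorname{Im}w|-q\le u(w)\le|\operatorname{Im}w|$;*
2. *$\sigma(t)\le1/t$ on $(0,r]$, and $\sigma(t)\ge1/t$ on $[a,\infty)$;*
3. *$u(w)=-q+\int_0^\infty\ln|1-w^2/t^2|\,\sigma(t)\,dt$.*

*Proof.* We have
$$(2-\kappa^2)\mathbf K-2\mathbf E=\kappa^2\int_0^{\pi/2}\frac{2\sin^2\phi-1}{\sqrt{1-\kappa^2\sin^2\phi}}\,d\phi.$$
The power series of this expression in $\kappa^2$ has nonnegative coefficients and vanishes at zero. Also $\mathbf K$ increases to infinity while $\mathbf E$ stays bounded. This proves the first claim.

**An auxiliary function.** Let $\Delta(w)=\sqrt{(w^2-a^2)(w^2-r^2)}$, with cuts $\pm[a,r]$ and $\Delta(w)\sim w^2$ at infinity. It equals $-|\Delta|$ on $(-a,a)$, and $\pm i|\Delta|$ on the upper and lower sides of $(a,r)$.

The substitution $t^2=r^2(1-\kappa^2\sin^2\phi)$ gives
$$\int_a^r\frac{b^2-t^2}{|\Delta|}\,dt=\frac{b^2\mathbf K}r-r\mathbf E=0.\tag{3}$$
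In particular, $a<b<r$. Let $\mathbf K'$ and $\mathbf E'$ be the complete integrals of modulus $a/r$. The substitution $t=a\sin\phi$ and Legendre's relation give
$$\int_0^a\frac{b^2-t^2}{|\Delta|}\,dt=2(\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K')=\pi.\tag{4}$$

By (3), the odd function
$$\Psi(w)=-i\int_0^w\frac{\zeta^2-b^2}{\Delta(\zeta)}\,d\zeta$$
is single-valued off the cuts. By (3) and (4), its values on the positive axis are as follows.

- On $(0,a)$, $\Psi=-i\psi$ with $0<\psi<\pi$.
- On the upper and lower sides of $(a,r)$, $\Psi=-i\pi\pm v$, where $v(y)=\int_y^r(t^2-b^2)|\Delta|^{-1}dt>0$.
- On $(r,\infty)$, $\Psi=-i\psi$ with $\psi>\pi$.

By Fubini's theorem, the integral in (2) equals $\int_x^rv(y)\,dy/y$. Hence it is strictly decreasing in $x$.

**Continuity of $I$ at $a$.** At infinity,
$$\Psi(w)=-i\big(w-e_0/w+O(w^{-3})\big),\qquad e_0=\frac{a^2+r^2}2-b^2=2q.$$
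The integral of $\Psi(w)^2/w$ around a large circle is therefore $4\pi ie_0$. Now collapse the circle onto the two cuts. Each contributes $4\pi i\int_a^rv(y)\,dy/y$. Hence $\int_a^rv(y)\,dy/y=q$, and $I$ is Lipschitz.

**The potential.** In the closed upper half-plane, define
$$u(w)=-q+\operatorname{Re}\int_0^w\frac{\Psi(\zeta)}\zeta\,d\zeta,$$
and extend it by $u(\bar w)=u(w)$. This function is even. It is Lipschitz because $\Psi(w)/w$ is bounded.

The boundary values of $\Psi$ give $u(t)=-I(|t|)$. The expansion at infinity then gives $u(w)-|\operatorname{Im}w|\to0$. The maximum and minimum principles in each half-plane prove item 1.

Put $\sigma(t)=-\operatorname{Im}\Psi(t+i0)/(\pi t)$. This function is bounded, continuous and positive, and it satisfies item 2.

The upward normal derivative of $u$ on the real axis is $\pi\sigma(|t|)$. So the two sides of item 3 have the same distributional Laplacian. Their difference is harmonic, even, $O(1+|w|)$, and zero at the origin. It therefore vanishes. ∎

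### A.2 From the Potential to Interpolating Functions

**Lemma A.2.** *Let $N\ge1$, and let $Z=-Z$ be a multiset of nonzero reals such that*
$$\Big|\#(Z\cap(0,t])-N\int_0^t\sigma\Big|\le C_0\qquad\text{for all }t>0.\tag{5}$$
*Put $P(w)=\prod_{\xi\in Z,\,\xi>0}(1-w^2/\xi^2)$. For each $c_0>0$ there is $C=C(q,C_0,c_0)$ with the following properties.*

*(i) If $\xi\in Z$ has distance at least $c_0/N$ from the rest of $Z$, then $\ell_\xi(w)=P(w)/\big(P'(\xi)(w-\xi)\big)$ satisfies*
$$|\ell_\xi(w)|\le C(1+N|w-\xi|)^Ce^{N(u(w)-u(\xi))}.$$

*(ii) If $\operatorname{dist}(w,Z)\ge c_0/(2N)$, then $|P(w)|\ge c_P(1+|w|)^{-C}e^{N|\operatorname{Im}w|}$, where $c_P>0$ may depend on $P$ and $N$.*

*Proof.* Let $D(t)$ be the difference inside the absolute value in (5). By item 3 of Lemma A.1 and integration by parts, for $\operatorname{Im}w>0$,
$$\big|\nabla(\ln|P|-Nu)(w)\big|=\Big|\int_0^\infty D(t)\Big(\frac1{(w-t)^2}-\frac1{(w+t)^2}\Big)dt\Big|\le\frac{\pi C_0}{\operatorname{Im}w}.$$
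Two points $w,w'$ with imaginary parts at least $1/N$ are at hyperbolic distance at most $2\ln(1+N|w-w'|)$. For such points,
$$\frac{|P(w)|}{|P(w')|}\le(1+N|w-w'|)^{2\pi C_0}e^{N(u(w)-u(w'))}.\tag{6}$$

Write $w^*=\operatorname{Re}w+i\max(|\operatorname{Im}w|,1/N)$. By (5), each interval of length $1/N$ contains $O(1)$ points of $Z$. In case (i), this gives
$$|\ell_\xi(\xi^*)|^2=\prod_{\xi'\ne\xi}\Big(1+\frac1{N^2(\xi-\xi')^2}\Big)\le C.$$
All zeros of $\ell_\xi$ are real, and $|w^*-\xi|\ge|\xi^*-\xi|$. Hence
$$|\ell_\xi(w)|\le|\ell_\xi(w^*)|\le C\,|P(w^*)/P(\xi^*)|.$$
Now (6) and the Lipschitz bound on $u$ prove (i).

In case (ii), the same product estimate gives $|P(w^*)|\le C|P(w)|$. Compare $w^*$ with $i$ using (6), and apply the lower bound on $u$ from Lemma A.1. ∎

## Appendix B. Proofs of the Theoretical Results

**Notation.** Use the centered time $\tau=2t/L-1\in[-1,1]$. Consider complex sums
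$$g(\tau)=\sum_{y\in\{\pm x_n\}}c_ye^{iNy\tau},\qquad\|g\|_Q=\max\Big\{\sup_{[-1,1]}|g|,\ \frac1Q\sum_y|c_y|\Big\}.$$
Every $S_z$ is such a sum, with $|c_{\pm x_n}|=|z_n|/2$. Conversely, $\operatorname{Re}g=S_z$ for $z_n=(c_{x_n}+\overline{c_{-x_n}})e^{-iNx_n}$, and this $z$ has $\|z\|_Q\le\|g\|_Q$. Its edited score is $\operatorname{Re}\widetilde g$, where
$$\widetilde g(m)=\sum_n\Big(c_{x_n}e^{-iNx_n}\alpha_ne^{i\nu_nm}+c_{-x_n}e^{iNx_n}\overline{\alpha_n}e^{-i\nu_nm}\Big).$$
We write $\nu(\pm x_n)=\pm\nu_n$.

The *quantiles* of a measure on $(0,\infty)$ are the first points at which its distribution function reaches $1,2,\dots$. We use $\operatorname{sinc}w=(\sin w)/w$, which satisfies $|\operatorname{sinc}w|\le Ce^{|\operatorname{Im}w|}/(1+|w|)$. By (A), $x_{h-1}\le1/N$ and $x_0\ge2r$.

### B.1 Proof of Proposition 1(a)

For each plane we build a test function that extracts its coefficient from the training scores.

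**Choosing the zeros.** Put $\beta=1-\varepsilon$ and $y_j=\beta x_j$. Take all the points $y_j\ge a$, together with the quantiles of
$$N\Big(\sigma(t)-\frac{\mathbf 1_{[a,y_0]}(t)}t\Big)dt.$$
This measure is nonnegative by Lemma A.1. The $y_j$ form a geometric sequence of ratio $e^{-1/N}$ that passes below $a$. So the chosen points satisfy (5) with $C_0=2$.

Fix $n\in H(\delta)$. Delete the $O(1)$ quantiles within $\delta/(4N)$ of $y_n$, add $y_n$ if $y_n<a$, and symmetrize. The resulting multiset satisfies (5) with a bounded constant, and Lemma A.2(i) applies at $y_n$.

**The test function.** For a large constant integer $p$, define
$$F_n(w)=e^{-NI(y_n)}\,\ell_{y_n}(\beta w)\,\operatorname{sinc}^p\!\big(\varepsilon N(w-x_n)/p\big).$$
With $\chi_n(w)=(1+N|w-x_n|)^{-2}$, we obtain
$$|F_n(w)|\le C\chi_n(w)\,e^{N(u(\beta w)+\varepsilon|\operatorname{Im}w|)}\le C\chi_n(w)\,e^{N|\operatorname{Im}w|}.$$
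We have $F_n(x_n)=e^{-NI(y_n)}$. Every other signed frequency $y$ satisfies
$$|F_n(y)|\le C\chi_n(y)/Q.\tag{7}$$
Indeed, $F_n(y)=0$ if $\beta|y|\ge a$, and $u(\beta y)=-q$ otherwise.

**Summing over the band.** The points $x_n\ge\delta$ are $\delta/N$-separated, so $\sum_n\chi_n\le C$ on $\mathbb R$. Let $(\gamma_n)$ be a unit vector in $\ell^2(H(\delta))$, and put $F=\sum_n\gamma_nF_n$. Cauchy–Schwarz gives $|F|^2\le C\sum_n|\gamma_n|^2\chi_n$ on $\mathbb R$, so $\int_{\mathbb R}|F|^2\le C/N$.

The function $F$ has exponential type at most $N$. By the Paley–Wiener and Plancherel theorems,
$$F(y)=\int_{-1}^1f(\tau)e^{iNy\tau}d\tau\qquad\text{with }\|f\|_2\le C.$$
Writing $S_z=\sum_yc_ye^{iNy\tau}$, we get $|\sum_yc_yF(y)|\le C\sup_{[0,L]}|S_z|$. By (7), the terms $\gamma_nc_yF_n(y)$ with $y\ne x_n$ total at most $C\|z\|_1/Q$ in modulus. Therefore
$$\Big|\sum_n\gamma_nc_{x_n}e^{-NI(y_n)}\Big|\le C\|z\|_Q.$$
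Taking the supremum over $\gamma$ finishes the proof. ∎

### B.2 Hidden Scores That Avoid Prescribed Planes

**Lemma B.1.** *Fix $\varepsilon>0$. There is $\theta>0$ such that, under (A) and for large $N$, there is a set $X\subset\{\pm x_j\}$ with $|X|\le CN$ and the following property. For every plane $n$ and every $G\subset X$ with $|G|\le\theta N$, there is a sum*
$$g_n(\tau)=e^{iNx_n\tau}+\sum_{y\in X\setminus(G\cup\{\pm x_n\})}c_ye^{iNy\tau}$$
*with $\|g_n\|_Q\le e^{-N(I(x_n)-\varepsilon)}$.*

Taking $G=\varnothing$ and rescaling $\operatorname{Re}g_n$ proves Proposition 1(b).

*Proof.* Let $0<\eta<1/2$ be small, and put $\beta=1+2\eta$.

**Choosing the zeros.** Let $\xi_1<\xi_2<\cdots$ be the quantiles of $N\sigma$. Since $\sigma$ is bounded, $\xi_1$ and all the gaps are at least $c/N$. Replace each $\xi_k\le r$ by the largest point $\beta x_j\le\xi_k$, and discard it if there is none. By (A), only $O(1)$ points are discarded, and the others move by at most $r/N$. So (5) holds with a bounded constant.

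The new points remain separated. To see this, let $\xi_{k+1}\le r$ and put $d_k=\ln(\xi_{k+1}/\xi_k)$. Since $\sigma\le1/t$ on $(0,r]$, we have $d_k\ge1/N$. After rounding, the logarithmic gap is at least $\lfloor Nd_k\rfloor/N\ge d_k/2$. The ordinary gap is then at least
$$\tfrac12e^{-1/N}\xi_k\ln\Big(1+\frac c{N\xi_k}\Big)\ge\frac{c'}N.$$
Rounding only widens the gap across $r$.

Let $Z_0$ be the symmetrized set, and put $X=\{\xi/\beta:\xi\in Z_0,\ |\xi|\le r\}$. Then $X\subset\{\pm x_j\}$ and $|X|\le CN$.

If $x_n>r$, take $g_n=e^{iNx_n\tau}$. Otherwise, form $Z$ by deleting from $Z_0$ the $O(1)$ points within $1/N$ of $\pm\beta x_n$. Delete the corresponding points from $G$. Let $P$ and $\ell_\xi$ be as in Lemma A.2.

**Removing $G$.** For a large constant integer $p$, put
$$\Phi(w)=\operatorname{sinc}^p\!\Big(\frac{\eta N(w-x_n)}p\Big)\prod_{y\in G}\frac{\sin((w-y)/2r)}{\sin((x_n-y)/2r)}.$$
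Then $\Phi(x_n)=1$, and $\Phi$ vanishes on $G$.

The $k$-th nearest point of $G$ to $x_n$ lies at a distance between $ck/N$ and $2r$. So on $\mathbb R$ the product over $G$ is at most $(CN)^{|G|}/|G|!$ in modulus. Choose $\theta\le\eta$ so small that this is at most $e^{\eta N}$ whenever $|G|\le\theta N$. The type of $\Phi$ is then at most $2\eta N$.

**Interpolating.** Fix $|\tau|\le1$, and let $\varphi(w)=e^{iN\tau w}\Phi(w)$. Integrate
$$\frac{\varphi(w/\beta)}{P(w)(w-\beta x_n)}$$
over large circles centered at zero that pass midway between consecutive points of $Z$. For fixed $N$, the numerator is $O(|w|^{-p}e^{N|\operatorname{Im}w|})$. By Lemma A.2(ii), the integrals tend to zero. The residue theorem gives
$$e^{iNx_n\tau}=\sum_{\xi\in Z}A_\xi\,e^{iN(\xi/\beta)\tau},\qquad A_\xi=\Phi(\xi/\beta)\,\ell_\xi(\beta x_n).\tag{8}$$
By Lemma A.2(i),
$$|A_\xi|\le Ce^{\eta N}(1+N|\xi-\beta x_n|)^{-2}\,e^{N(I(|\xi|)-I(\beta x_n))}.$$

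Let $g_n$ be the left side of (8) minus the terms with $|\xi|\le r$. It has the required form.

On $[-1,1]$, $g_n$ equals the sum of the terms with $|\xi|>r$, where $I(|\xi|)=0$. Its own coefficients, apart from the leading one, come from the terms with $|\xi|\le r$, where $I(|\xi|)\le q$. Its leading coefficient is $1\le Qe^{-NI(\beta x_n)}$. Summing over the separated set $Z$ gives
$$\|g_n\|_Q\le Ce^{\eta N}e^{-NI(\beta x_n)}.$$
Since $I$ is Lipschitz and $x_n\le r$, the claim follows for small $\eta$ and large $N$. ∎

### B.3 Separated Frequencies Are Visible at Many Positions

Distances in the next lemma are measured modulo $2\pi$.

**Lemma B.2.** *Let $\psi_1,\dots,\psi_k$ be pairwise at least $\Delta_1$ apart. Let $V$ be spanned by at most $d$ functions $e^{i\phi t}$, where each $\phi$ is at least $\Delta_2$ from every $\psi_n$. Let $f_n\in e^{i\psi_nt}+V$, and put*
$$D=\lfloor\pi d/\Delta_2+9/\Delta_1\rfloor,\qquad T=2D+1.$$
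*Then $\max_n|f_n(t)|\ge1/(2k\sqrt T)$ for at least $k$ integers $t\in[0,T)$.*

*Proof.* Suppose there are fewer than $k$ such integers. Then some nontrivial combination $f=\sum_n\gamma_nf_n$ vanishes at all of them. Normalize and relabel so that $\max_n|\gamma_n|=|\gamma_1|=1$. Then $|f(t)|<1/(2\sqrt T)$ for every integer $t\in[0,T)$.

We build a trigonometric polynomial $R$ that isolates $\psi_1$. For a frequency of $V$ at distance $\Delta\in[\Delta_2,\pi]$ from $\psi_1$, put $j=\lceil\pi/(2\Delta)\rceil\le\pi/\Delta_2$. Consider
$$\psi\mapsto\mathrm{Ch}_j\Big(1-2\,\frac{\sin^2(\pi/4j)}{\sin^2(\Delta/2)}\,\sin^2\frac{\psi-\psi_1}2\Big),$$
where $\mathrm{Ch}_j$ is the Chebyshev polynomial of the first kind. This factor has degree $j$ and is bounded by $1$. It equals $1$ at $\psi_1$ and vanishes at the given frequency.

Let $R$ be the product of these factors and the normalized Fejér kernel
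$$\Big(\frac{\sin(j_0(\psi-\psi_1)/2)}{j_0\sin((\psi-\psi_1)/2)}\Big)^2,\qquad j_0=\lceil9/\Delta_1\rceil.$$
Then $R(\psi)=\sum_{|t|\le D}\rho_te^{i\psi t}$ satisfies $|R|\le1$ and $R(\psi_1)=1$. Moreover,
$$\sum_{n\ne1}|R(\psi_n)|\le2\sum_{l\ge1}\Big(\frac\pi{9l}\Big)^2<\frac12.$$
It follows that
$$\Big|\sum_t\rho_tf(t+D)\Big|=\Big|\sum_n\gamma_ne^{i\psi_nD}R(\psi_n)\Big|>\frac12.$$
But Parseval's identity gives $\sum_t|\rho_t|\le\sqrt T$, so the left side is less than $1/2$. This is a contradiction. ∎

### B.4 Proof of Theorem 2

We sample the edited scores along arithmetic progressions, find an uncrowded group of retained frequencies, and apply the two preceding lemmas.

Take $X$ and $\theta$ from Lemma B.1, with $\varepsilon/2$ in place of $\varepsilon$. Use the stride
$$p=\Big\lfloor\frac L{2rN\lambda}\Big\rfloor\ge\frac L{4rN\lambda}.$$
For $n\in W$, the numbers $\psi_n=p\nu_n$ lie in $[-1,1]$. They are pairwise at least $\Delta_1=\delta/(4rN)$ apart.

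**An uncrowded interval.** Divide $[-1,1]$ into $2J$ intervals of length $1/J$. Call an interval *crowded* if more than $\theta N$ points $y\in X$ have $p\nu(y)$ within $1/J$ of it, modulo $2\pi$.

Each $y$ counts toward at most four intervals. So there are at most $4|X|/(\theta N)\le C$ crowded intervals, with $C$ independent of $J$. Each interval contains at most $1+4rN/(J\delta)$ of the $\psi_n$. For a large constant $J$ and large $N$, the crowded intervals therefore contain at most $\delta N/2$ of them.

Hence some uncrowded interval contains the points $\psi_n$ for a set $W'\subset W$ of size $k$, where
$$\frac{\delta N}{4J}\le k\le CN.$$
Let $G$ be the set of $y\in X$ counted for this interval. Lemma B.1 supplies sums $g_n$ for $n\in W'$ that avoid $G$. Since $I$ is nonincreasing, they satisfy $\|g_n\|_Q\le e^{-N(I(x)-\varepsilon/2)}$.

**Many large values.** Let $V$ be the span of the functions $e^{ip\nu(y)t}$ with $y\in X\setminus G$. For any integer $m_0$, the function $t\mapsto\widetilde g_n(m_0+pt)$ is a scalar of modulus $|\alpha_n|$ times an element of $e^{i\psi_nt}+V$.

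Apply Lemma B.2 with $d=|X|$ and $\Delta_2=1/J$, so that $T\le CN$. Every progression of $T$ terms with stride $p$ then contains at least $k$ positions $m$ with
$$\max_{n\in W'}|\widetilde g_n(m)|\ge\frac\alpha{2k\sqrt T}.\tag{9}$$
We have $pT\le CL/\lambda$, which is at most $M$ if $s_0$ is large. Disjoint progressions of this kind then cover at least half the window. So (9) holds at no fewer than $kM/(2T)\ge cM$ positions.

**A single score.** Choose independent $\zeta_n$ uniformly from $\{\pm1,\pm i\}$, and put $g=\sum_{n\in W'}\zeta_ng_n$. Fix a position $m$ that satisfies (9).

With probability at least $1/4$, the largest term of $\widetilde g(m)$ has real part at most $-\alpha/(2\sqrt2\,k\sqrt T)$. Independently, the sum of the other terms has nonpositive real part with probability at least $1/2$. So for some choice of the $\zeta_n$,
$$\operatorname{Re}\widetilde g(m)\le-\frac\alpha{2\sqrt2\,k\sqrt T}$$
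on at least one eighth of these positions.

Now $\|g\|_Q\le ke^{-N(I(x)-\varepsilon/2)}$, and $k,T\le CN$. Dividing $\operatorname{Re}g$ by this bound on the norm gives the required $z$ when $N$ is large.

**Reversal.** Consider the margin
$$\tfrac52\cos\big(\omega_{h-1}(t-L/2)\big)+\tfrac14S_z(t).$$
By (A), the first term lies in $[\tfrac52\cos1,\tfrac52]$ on the training window, so the sum lies in $[1,3]$. Its coefficient norm is at most $5/2+Q/4\le Q$. The margin is therefore stable.

At the positions just found, its edited value is at most
$$\tfrac52|\alpha_{h-1}|-\tfrac14\alpha e^{N(I(x)-\varepsilon)}.$$
This is negative under the stated condition. ∎

### B.5 Proof of Proposition 2

**(a)** Let $S_H$ be the part of $S_z$ carried by $H$. Then
$$\widetilde S_z(m)=S_z(m/s)-S_H(m/s)+S_H(m).$$
Hence $|\widetilde S_z(m)|\le\|z\|_Q+2\sum_{n\in H}|z_n|$. Apply Cauchy–Schwarz, Proposition 1(a) with $\delta=x$, and the monotonicity of $I$.

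**(b)** Let $Y=\sum_{j\in H}Y_j$, where the $Y_j$ are independent and uniform on $\{0,\pi/\omega_j\}$. Then $\mathbb Ee^{i\omega_nY}$ equals $0$ for $n\in H$ and equals $\alpha_n$ for $n\notin H$.

Every frequency in $H$ is at least $4N/L$, and $(1-e^{-1/N})^{-1}\le N+1$. For $N\ge7$, summing the geometric series gives
$$0\le Y\le\frac\pi4\Big(1+\frac1N\Big)L\le0.9L.$$
Since $\mu m\le L/10$, the point $\mu m+Y$ lies in the training window. Moreover,
$$\widetilde S_z(m)=\mathbb E\,S_z(\mu m+Y)+\operatorname{Re}\sum_{n\in H}\alpha_nz_ne^{i\omega_nm}.$$
For a stable margin, the first term is at least $1$, and $\|z\|_Q\le3$. By Cauchy–Schwarz and Proposition 1(a), the second term has modulus at most $3\sqrt{cC}$. This is at most $1/2$ when $c$ is small. ∎

### B.6 Proof of Theorem 1

**Achievability.** Apply Proposition 2, using a constant gain on $H(x)$ in part (b). Its gains outside $H(x)$ have modulus at most $1$. For every $0<\varepsilon<1/2$ we obtain
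$$\operatorname{Amp}^*(x)\le C\sqrt h\,e^{NI((1-\varepsilon)x)},\qquad\alpha^*(x)\ge\frac c{\sqrt h}\,e^{-NI((1-\varepsilon)x)},$$
where the second bound requires $x\ge2$.

For $x>r$, choose $\varepsilon$ with $(1-\varepsilon)x\ge r$. Since $r>\pi>2$, this proves the last assertion of the theorem. For general $x$, use $\ln h=o(N)$ and let $\varepsilon\to0$. This gives one half of each limit.

**Impossibility.** Suppose first that $x\ge r$. A score supported on one untouched plane shows that $\operatorname{Amp}^*(x)\ge1$, and $\alpha^*(x)\le1$ by definition. Both bounds match $I(x)=0$.

Now let $x<x'<r$, and take $W=\{n:x\le x_n\le x'\}$. This set has at least $N\ln(x'/x)-1$ planes, and their frequencies are at least $2x/L$ apart. So Theorem 2 applies at $x'$, with $\lambda=1$ and $\delta=\min\{x,\frac12\ln(x'/x)\}$. For large $N$ and $s$, it gives
$$\operatorname{Amp}^*(x)\ge e^{N(I(x')-\varepsilon)},\qquad\alpha^*(x)\le10\,e^{-N(I(x')-\varepsilon)}.$$
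Letting $x'\downarrow x$ and $\varepsilon\downarrow0$ completes both limits. ∎
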